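# Bootstrap Inference for Targeted Learning with Nearly Parametric Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nuisance functions of a pathwise differentiable parameter have bounded sectional variation norm, the targeted minimum loss estimator based on the highly adaptive lasso (HAL-TMLE) is efficient. Van der Laan (2017) proved that the nonparametric bootstrap recovers its normal limit. Bounds on the coverage error obtained from the best known HAL rate are no better than $n^{-1/6}$.

We add a targeting pass to the HAL fit and prove that percentile bootstrap limits for the resulting efficient estimator have coverage error $n^{-1/2}$, up to logarithms. The bound is uniform over the model, holds in every fixed dimension, and allows any covariate distribution. With a randomized continuity correction, the two-sided error is $n^{-2/3}$, up to logarithms. The results cover the average treatment effect, the integral of the squared density, and a class of three times differentiable parameters. For the average treatment effect the one-sided exponent is optimal: no efficient confidence limit has uniform coverage error $O(n^{-1/2})$.

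## 1 Introduction

Suppose that a real parameter $\psi_0=\Psi(P_0)$ with canonical gradient $D^*(Q_0,G_0)$ is to be estimated from an i.i.d. sample of size $n$. The nuisance functions $Q_0,G_0$ are assumed to have bounded sectional variation norm. They can be estimated by empirical risk minimization under this bound (the HAL-MLE), and the corresponding TMLE and one-step estimator are efficient.

The main result of van der Laan (2017, Theorem 4) is that the bootstrap consistently estimates the normal limit of the HAL-TMLE. Its motivation was the effect of the second-order remainder on finite sample coverage, but it gives no bound on the coverage error. The remainder is now known to be at most of order $n^{-2/3}$, up to logarithms. Relative to the standard error this is $n^{-1/6}$, whereas one-sided Wald limits in a regular parametric model have coverage error $O(n^{-1/2})$.

This article closes that gap up to logarithms, with no additional smoothness of the nuisance functions. We change the procedure in two ways. The HAL-MLE is fitted and then corrected on a vanishing fraction of the data, and these fits are held fixed in the bootstrap. We also use one more order of smoothness of the *parameter*, which both examples of van der Laan (2017) possess.

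### 1.1 Organization

Section 2 describes the model and the estimator. Section 3 proves the coverage bounds, and Section 4 proves the lower bound. Section 5 verifies the assumptions in three examples, and Section 6 discusses limitations. The lemmas are proved in the Appendix.

### 1.2 Why the coverage error is small

If the remainder is determined by a separate training sample, its first-order effect on coverage is essentially its *mean*. Its fluctuations enter through their square. It therefore suffices to make the remainder nearly unbiased.

After discretization at resolution about $1/n$, a ball in sectional variation norm lies in a Hilbert ball of logarithmic radius, for a bounded kernel. One pass of averaged stochastic gradient descent with this kernel reduces the mean of the remainder to order $1/n$, up to logarithms. The corrected fit is noisy. In the remainder, however, it is integrated against the small error of the HAL-MLE, and this keeps the variance small.

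### 1.3 Relation to the literature

Cai and van der Laan (2020) is the published development of the theorem we improve. The rate $n^{-2/3}$ is due to Bibaut and van der Laan (2019) and Fang, Guntuboyina and Sen (2021). Tang and Westling (2024) and Lin and Han (2026) prove bootstrap consistency for general learners, and both allow the fits to be held fixed.

The bounds of Lin and Han, and the Berry–Esseen bound of Chernozhukov, Newey and Singh (2023), contain $\sqrt n$ times the size of the remainder. The balancing estimator of Gu et al. (2026) also retains a squared nuisance error. Qiu (2025) bounds coverage errors in randomized trials, where the treatment mechanism is known. Berry–Esseen bounds and bootstrap refinements for averaged derivatives were obtained under classical smoothness by Robinson (1995) and Nishiyama and Robinson (2005). We know of no published bound of nearly parametric order under bounded sectional variation alone.

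Our construction borrows several ideas.

- Second-order corrections are central to Robins et al. (2008) and to the higher order TMLE of van der Laan, Wang and van der Laan (2021).
- Undersmoothed fits on separate samples are used by Newey and Robins (2018) and McClean et al. (2024).
- The recursion is the averaged algorithm of Polyak and Juditsky (1992), with a constant step as in Bach and Moulines (2013).
- The dyadic representation and the rounding argument come from discrepancy theory (Beck and Fiala, 1981; Matoušek, Nikolov and Talwar, 2020).
- Lemma 3 is a multiscale version of the method of Yatracos (1985).
- The two-sided cancellation is classical (Hall, 1992).
- The lower bound combines sparse mixtures, as in Cai and Low (2005), with the constrained risk argument of Brown and Low (1996).

## 2 Formulation of the estimation problem

### 2.1 Statistical model and target parameter

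A cadlag function on $[0,1]^d$ of finite sectional variation has the form $f(x)=\nu([0,x])$ for a finite signed measure $\nu$. Its norm $\|f\|_v^*$ is the total variation of $\nu$. Products and smooth transformations preserve bounds on this norm (Appendix A). We write $Pf=\int f\,dP$, and $\|f\|$ for the $L^2(P_0)$-norm.

Let $\theta=(Q,G)$ range over a set $\Theta$ containing the true value $\theta_0$. Let $d_0(\theta)\ge0$ be a dissimilarity from $\theta_0$, usually the sum of the excess risks. Put
$$U_\theta=\Psi(Q)+D^*(Q,G),$$
so that $P_0U_\theta-\psi_0$ is the exact second-order remainder. The observation $O$ may include independent random numbers drawn by the analyst. The following conditions are required for all $\theta\in\Theta$ and some $B\ge1$.

**(A1) Canonical gradient:** We have $|U_\theta|\le B$, $\|U_\theta-U_{\theta_0}\|^2\le Bd_0(\theta)$ and $\sigma_0^2=\operatorname{Var}_{P_0}U_{\theta_0}\ge1/B$.

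**(A2) The nuisance function to be corrected:** There are known functions $X\in[0,1]^d$, $S\in[0,1]$ and $T\in[-B,B]$ of $O$, and known functions $\gamma_\theta$ of $X$. With $\gamma_0=\gamma_{\theta_0}$, they satisfy
$$E(S\mid X)\ge1/B,\qquad E\{T-S\gamma_0(X)\mid X\}=0,$$
$$\|\gamma_\theta\|_v^*\le B,\qquad \|\gamma_\theta-\gamma_0\|^2\le Bd_0(\theta).$$
Regressions, inverse probabilities and densities can all be described in this way.

**(A3) Second-order term:** There are known linear maps $V_\theta$ from functions of $X$ to functions of $O$. They have operator norm at most $B$ for both $\|\cdot\|$ and the supremum norm, and
$$P_0V_\theta f=P_0(Sh_\theta f),\qquad \|h_\theta\|_v^*\le B,\qquad\|h_\theta\|^2\le Bd_0(\theta).$$
The function $h_\theta$ may depend on $P_0$.

The part of the remainder not captured by $V_\theta$ is
$$R_3(\theta)=P_0U_\theta+P_0V_\theta(\gamma_0-\gamma_\theta)-\psi_0. \tag{1}$$
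It vanishes in our first two examples and is cubic in the third.

Constants $c,C>0$ depend only on $d$ and $B$, unless stated otherwise, and $n$ is assumed to exceed such a constant. We write $a\lesssim b$ for $a\le Cb$. The symbol $\tilde O(a)$ denotes a quantity bounded in absolute value by $C(\log n)^Ca$. All these bounds are therefore uniform in $P_0$. The standard normal distribution function is $\Phi$. We set $z_\alpha=\Phi^{-1}(\alpha)$, with values $\pm\infty$ outside $(0,1)$.

### 2.2 A dyadic basis and the HAL-MLEs

Let $m=\lfloor n/\log n\rfloor$. Split the data into an *initial sample* of size $2m$, a *targeting sample* of size $m$, and a *validation sample* of size $N=n-3m$. The first two form the *training data*. The empirical measure of the validation sample is $P_N$.

The first $m$ initial observations define ranks
$$\pi_j(x)=\#\{i\le m:X_{ij}<x_j\}+\#\{i\le m:X_{ij}\le x_j\},\qquad j=1,\dots,d.$$
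Put $L=\lceil\log_2(2m+1)\rceil+1$. The vector $\pi(x)$ lies in exactly $L^d$ products of dyadic intervals in $\{0,\dots,2^{L-1}-1\}^d$. Let $\phi(x)$ be the vector of the indicators of all such dyadic boxes, evaluated at $\pi(x)$ and divided by $L^{d/2}$. Its Euclidean norm is $|\phi(x)|=1$.

For $f(x)=\nu([0,x])$, define the discretization $f^\circ(x)=\nu\{u:\pi(u)\le\pi(x)\}$.

**Lemma 1.**

(a) With probability $1-O(n^{-2})$, all $f$ satisfy $P_0|f-f^\circ|\lesssim\|f\|_v^*\log n/m$. Also $|f-f^\circ|\le\|f\|_v^*$, and $f^\circ=f$ at $X_1,\dots,X_m$.

(b) We have $f^\circ=z^\top\phi$ for a vector $z$ with $|z|\le L^d\|f\|_v^*$.

(c) For $0<t\le1$, the class $\{f^\circ:\|f\|_v^*\le B\}$ has a supremum norm $t$-net of size at most $e^{H/t}$, where $H=C(\log n)^{2d+1}$.

Let $\theta_n\in\Theta$ be computed from the initial sample, and put $\delta_n=E\,d_0(\theta_n)$. Our default is the HAL-MLE, with the empirical risk minimized to within $1/n$.

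We use a standard bound for empirical risk minimization (Koltchinskii, 2006). Suppose that the excess losses $\ell$ are uniformly bounded, satisfy $P_0\ell^2\lesssim P_0\ell$, and have empirical $L^2$-entropy at most $CH/t$ at each scale $t$. Then the expected excess risk is at most $C(H/m)^{2/3}$. Lemma 1(c), with the grid built from the fitting sample, supplies this entropy bound for the losses in Sections 5.1 and 5.2. Thus, for any covariate distribution,
$$\delta_n=\tilde O(n^{-2/3}). \tag{2}$$
Our one-sided results need only $\delta_n=O(n^{-1/2})$.

### 2.3 The targeting pass and the estimator

Index the targeting sample by $t=1,\dots,m$, and let $\eta=(\log n)^{-2}$. Starting from $\gamma^{(1)}=\gamma_{\theta_n}$, compute
$$\gamma^{(t+1)}(x)=\gamma^{(t)}(x)+\eta\{T_t-S_t\gamma^{(t)}(X_t)\}\,\phi(X_t)^\top\phi(x),\qquad \tilde\gamma=\frac1m\sum_{t=1}^m\gamma^{(t)}. \tag{3}$$
Each step changes $L^d$ coefficients. The corrected one-step estimator is
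$$\psi_n=P_N\tilde U,\qquad \tilde U=U_{\theta_n}+V_{\theta_n}(\tilde\gamma-\gamma_{\theta_n}). \tag{4}$$
Section 5.1 gives the corresponding TMLE of the average treatment effect.

## 3 The nonparametric bootstrap for the corrected estimator

Let $P_N^\#$ be the empirical measure of $N$ independent draws from $P_N$. Put
$$\psi_n^\#=P_N^\#\tilde U,\qquad Z_n=\sqrt N(\psi_n-\psi_0),\qquad Z_n^\#=\sqrt N(\psi_n^\#-\psi_n).$$
If $q_\alpha^\#$ is the $\alpha$-quantile of $Z_n^\#$ given the data, the percentile limit of level $\alpha$ is $\psi_n+q_\alpha^\#/\sqrt N$.

### 3.1 Behavior of the corrected nuisance estimator

Write $\bar f=\tilde\gamma-\gamma_0$ and $\tilde\sigma^2=\operatorname{Var}_{P_0}\tilde U$. Both are functions of the training data.

**Lemma 2.** Assume (A1)–(A3), and condition on an initial sample for which Lemma 1(a) holds.

(a) With probability $1-\tilde O(1/n)$, we have $\|\bar f\|_\infty\lesssim(\log n)^d$ and $\|\bar f\|^2\lesssim1/\log n$.

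(b) For each fixed $h$ with $\|h\|_v^*\lesssim1$,
$$E\,P_0(Sh\bar f)=\tilde O(1/n),\qquad \operatorname{Var}P_0(Sh\bar f)=\tilde O(\|h\|^2/n).$$

(c) We have $\operatorname{Var}(\tilde\sigma^2)=\tilde O(1/n)$.

Part (c) is needed because the remainder and the standard error depend on the same targeting sample.

### 3.2 Accuracy of the bootstrap

**Theorem 1.**

**Assumptions:** Conditions (A1)–(A3) hold, and $\theta_n$ is a $\Theta$-valued function of the initial sample, possibly depending on $P_0$. Put
$$\varepsilon_n=n^{-1/2}+\delta_n+E\min\{1,\sqrt n\,|R_3(\theta_n)|\}.$$

**Conclusion:** We have
$$E\sup_x\big|P(Z_n^\#\le x\mid\text{data})-P(Z_n\le x\mid\text{initial sample})\big|=\tilde O(\varepsilon_n), \tag{5}$$
$$\sup_{0<\alpha<1}\big|P(\psi_0\le\psi_n+q_\alpha^\#/\sqrt N)-\alpha\big|=\tilde O(\varepsilon_n). \tag{6}$$
If $\varepsilon_n=O(n^{-c})$, then $\psi_n-\psi_0=P_nD^*(Q_0,G_0)+o_P(n^{-1/2})$, where $P_n$ is the empirical measure of the whole sample. In that case the conditional law of $Z_n^\#$ converges in probability to $N(0,\sigma_0^2)$.

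**Extension to a TMLE:** Let $\Xi\in[0,\infty]$ be a function of the training data. Suppose that an estimator $\psi_n^*$ and its bootstrap version satisfy
$$|\psi_n^*-\psi_n|\le\Xi,\qquad|\psi_n^{\#*}-\psi_n^\#|\le\Xi$$
with probability $1-O(n^{-2})$ given the training data. Then the conclusions hold for $\psi_n^*$, with $E\min(1,\sqrt n\,\Xi)$ added to $\varepsilon_n$.

**Proof:** Condition on the initial sample. We may assume that Lemma 1(a) holds and that $d_0(\theta_n)$ is below a small constant, because the exceptions have probability $O(n^{-2}+\delta_n)$. By (1) and (A3),
$$Z_n=\sqrt N(P_N-P_0)\tilde U+b+b_3,$$
where $b=\sqrt N\,P_0(Sh_{\theta_n}\bar f)$ and $b_3=\sqrt N R_3(\theta_n)$. Lemma 2(b) gives
$$Eb=\tilde O(n^{-1/2}),\qquad Eb^2=\tilde O\{n^{-1}+d_0(\theta_n)\}. \tag{7}$$

Let $\mathcal E$ be the event in Lemma 2(a). On $\mathcal E$,
$$\|\tilde U\|_\infty\lesssim(\log n)^d,\qquad\|\tilde U-U_{\theta_0}\|^2\lesssim d_0(\theta_n)+1/\log n, \tag{8}$$
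so $\sigma_0/2\le\tilde\sigma\le2\sigma_0$. Put $\bar\sigma^2=E\tilde\sigma^2$. By Lemma 2(c), $\bar\sigma$ is also bounded away from zero and infinity, and
$$E(\tilde\sigma-\bar\sigma)^2=\tilde O(1/n). \tag{9}$$
Since $\bar\sigma$ is fixed under our conditioning, Taylor's formula and (7) give
$$\sup_z|E\,\Phi(z\pm b/\bar\sigma)-\Phi(z)|\lesssim|Eb|+Eb^2=\tilde O\{n^{-1/2}+d_0(\theta_n)\}. \tag{10}$$

Now fix training data in $\mathcal E$. By (8) and the Berry–Esseen theorem,
$$\sup_x\Big|P(Z_n\le x\mid\text{training data})-\Phi\Big(\frac{x-b-b_3}{\tilde\sigma}\Big)\Big|=\tilde O(n^{-1/2}). \tag{11}$$
By Hoeffding's inequality, $\operatorname{Var}_{P_N}\tilde U=\tilde\sigma^2+\tilde O(n^{-1/2})$ with probability $1-O(n^{-2})$. On that event, the Berry–Esseen theorem under $P_N$ gives
$$\sup_x|P(Z_n^\#\le x\mid\text{data})-\Phi(x/\tilde\sigma)|\le a, \tag{12}$$
for a nonrandom $a=\tilde O(n^{-1/2})$.

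Replacing $\tilde\sigma$ by $\bar\sigma$ in (11) and (12) costs $C|\tilde\sigma-\bar\sigma|$. Removing $b_3$ costs $C\min(1,|b_3|)$. Average over the targeting sample, using (9), (10) and $P(\mathcal E^c)=\tilde O(1/n)$. Averaging next over the initial sample proves (5).

The coverage event in (6) is $\{Z_n\ge-q_\alpha^\#\}$, and (12) implies $\tilde\sigma z_{\alpha-a}\le q_\alpha^\#\le\tilde\sigma z_{\alpha+a}$. By (11), its probability given the training data lies, up to $\tilde O(n^{-1/2})$, between the two numbers
$$\Phi\{z_{\alpha\pm a}+(b+b_3)/\tilde\sigma\}.$$
Remove $b_3$ as before. Replacing $b/\tilde\sigma$ by $b/\bar\sigma$ has expected cost at most $C\,E(|b|\,|\tilde\sigma-\bar\sigma|)=\tilde O(n^{-1/2})$, by (7) and (9). Now (10) proves (6).

If $\varepsilon_n=O(n^{-c})$, then $b+b_3=o_P(1)$. By (8) and Chebyshev's inequality given the training data, $(P_N-P_0)(\tilde U-U_{\theta_0})=o_P(n^{-1/2})$. Also, $(P_N-P_n)U_{\theta_0}$ is centered with variance $\sigma_0^2(1/N-1/n)=o(1/n)$. This proves efficiency. The bootstrap limit follows from (8) and (12).

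For the extension, Markov's inequality shows that, outside data of probability $O(1/n)$, the assumed bounds fail with bootstrap probability at most $1/n$. The argument above then applies with $a+1/n$ in place of $a$, and with additional shifts of at most $3\sqrt N\,\Xi$. These are removed in the same way as $b_3$. ∎

### 3.3 Two-sided intervals

For a two-sided interval, the first-order effects at the two endpoints cancel. To exclude lattice effects we use a randomized continuity correction. Let $\zeta,\zeta^\#$ be independent standard normal variables, and put $\varsigma=(\log n)^{d+1}/\sqrt n$. In this subsection $q_\beta^\#$ is the bootstrap $\beta$-quantile of $Z_n^\#+\varsigma\zeta^\#$. Define
$$I_n=\psi_n+N^{-1/2}\big[\varsigma\zeta+q_{\alpha/2}^\#,\ \varsigma\zeta+q_{1-\alpha/2}^\#\big].$$

**Theorem 2.** Under the assumptions of Theorem 1, for fixed $\alpha\in(0,1)$,
$$|P(\psi_0\in I_n)-(1-\alpha)|=\tilde O\big(n^{-1}+\delta_n+E\min\{1,nR_3(\theta_n)^2\}\big).$$
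The constants may also depend on $\alpha$.

**Proof:** Let $Y_i$ be i.i.d. and centered, with $|Y_i|\lesssim(\log n)^d$ and standard deviation $\sigma\in[c,C]$. Put $\kappa=EY_1^3/(\sigma^3\sqrt N)$. Uniformly in $x$,
$$P\Big(N^{-1/2}\sum_iY_i+\varsigma\zeta\le\sigma x\Big)=\Phi(x)+\frac\kappa6(1-x^2)\Phi'(x)+\tilde O(1/n). \tag{13}$$
Indeed, for $|t|\le c\sqrt N/(\log n)^d$, expand the logarithm of the characteristic function. The Fourier–Stieltjes transforms of the distribution and its approximation then differ by $\tilde O(1/n)(t^2+t^8)e^{-t^2/4}$. For larger $|t|$, the factor $\exp\{-\varsigma^2t^2/(2\sigma^2)\}$ makes the contribution to the inversion integral $O(e^{-c\log^2n})$. This proves (13).

Fix training data in the good event of the preceding proof. Take $Y=\tilde U-P_0\tilde U$, $\sigma=\tilde\sigma$ and $z=z_\beta$, where $\beta\in\{\alpha/2,1-\alpha/2\}$. Apply (13) under $P_N$ and invert it, and control the first three sample moments by Hoeffding's inequality. With probability $1-O(1/n)$, this gives
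$$q_\beta^\#=\sigma z+\frac{z\,P_N(Y^2-\sigma^2)}{2\sigma}+\frac{\sigma\kappa(z^2-1)}6+\tilde O(1/n).$$
Next apply (13) to $Y'=Y+z(Y^2-\sigma^2)/(2\sigma\sqrt N)$, whose standard deviation is $\sigma(1+z\kappa/2)+\tilde O(1/n)$. Given the training data, we obtain
$$P(Z_n+\varsigma\zeta+q_\beta^\#\le0)=1-\beta+\Phi'(z)\Big\{\frac{\kappa(z^2+2)}6-\frac{b+b_3}\sigma\Big\}+\tilde O\{n^{-1}+(b+b_3)^2\}.$$
The middle term is even in $z$, so it cancels when the expressions for the two values of $\beta$ are subtracted. The conditional coverage error is also at most one. Averaging and using (7) completes the proof. ∎

## 4 A lower bound for efficient confidence limits

Let $O=(W,A,Y)$, with $W$ in a unit cube and $A,Y$ binary. Put
$$\bar Q(a,w)=E(Y\mid A=a,W=w),\qquad G(w)=P(A=1\mid W=w).$$
The average treatment effect is $\Psi(P)=E\{\bar Q(1,W)-\bar Q(0,W)\}$.

Fix $\delta\in(0,1/2)$ and $C^u>1/2$. Let $\mathcal M$ consist of all distributions for which $\bar Q$ and $G$ take values in $[\delta,1-\delta]$ and have sectional variation norm at most $C^u$. This is the first example of van der Laan (2017).

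Under $P_*\in\mathcal M$, let $W$ be uniform and let $A,Y$ be independent fair coins, independent of $W$. Then $\Psi(P_*)=0$, and the canonical gradient is $D=(2A-1)(2Y-1)$. Call an upper confidence limit $u_n$ of level $\alpha$ *efficient at $P_*$* if
$$u_n=u_n^*+o_{P_*}(n^{-1/2}),\qquad u_n^*=P_nD+z_\alpha/\sqrt n.$$
This includes every limit formed from an efficient estimator and a consistent bootstrap.

**Theorem 3.** Fix $\alpha\in(0,1)$. For any upper limit $u_n$, possibly randomized, put
$$e_n=\sup_{P\in\mathcal M}|P\{\Psi(P)\le u_n\}-\alpha|,\qquad v_n=P_*\big(1\{u_n\ge0\}\ne1\{u_n^*\ge0\}\big).$$
Then, with constants depending only on $\alpha,\delta,C^u$,
$$\sqrt n\,e_n\ge c\min(v_n^{-1/2},n^{1/4})-C. \tag{14}$$
In particular, $\sqrt n\,e_n\to\infty$ for every limit that is efficient at $P_*$.

**Proof:** Take an integer $1\le J\le n^{1/4}$ and put $M=\lceil n/J^3\rceil$. Divide the first covariate axis into $JM$ equal cells, arranged in $J$ groups of $M$. Choose one cell uniformly from each group, independently. Let $\chi$ equal $1$ on the left half of each chosen cell, $-1$ on its right half, and zero elsewhere.

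Put $a=a_0/J$ for a small constant $a_0\le1$. Let $P_\chi$ have uniform $W$ and
$$G=\bar Q(1,\cdot)=(1+a\chi)/2,\qquad\bar Q(0,\cdot)=1/2.$$
Both norms are at most $1/2+2a_0$, so $P_\chi\in\mathcal M$. Moreover,
$$\Psi(P_\chi)=0,\qquad P_\chi D=a^2/(2M)\asymp J/n.$$
The Berry–Esseen theorem therefore gives
$$P_\chi(u_n^*\ge0)-P_*(u_n^*\ge0)\ge(cJ-C)/\sqrt n. \tag{15}$$

Let $\mathcal L$ be the likelihood ratio of the mixture of the $P_\chi^n$ with respect to $P_*^n$. For two choices $\chi,\chi'$, the product of the single-observation likelihood ratios has conditional expectation, given $W$, equal to
$$1+a^2\chi\chi'\{1+\tfrac12(1+a\chi)(1+a\chi')\}\le1+3a^2\chi\chi'.$$
The number $K$ of cells shared by two independent choices is binomial$(J,1/M)$, and $na^2/(JM)\le1$. Hence
$$E_*\mathcal L^2\le Ee^{3K}\le\exp(20J/M)\le1+CJ^4/n.$$
The target equals zero under $P_*$ and under every $P_\chi$. By (15) and the Cauchy–Schwarz inequality,
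$$2e_n\ge E_*\big[(\mathcal L-1)1\{u_n\ge0\}\big]\ge n^{-1/2}\big(cJ-C-CJ^2\sqrt{v_n}\big).$$
Choose $J=\lfloor c'\min(v_n^{-1/2},n^{1/4})\rfloor$ with $c'$ small. This proves (14), which is trivial if that integer is zero. Finally, efficiency implies $v_n\to0$, because $\sqrt n\,u_n^*$ has a continuous limit distribution. ∎

Thus no bootstrap yields efficient one-sided limits that are uniformly second-order accurate in this model.

## 5 Examples

In this section the constants may depend on the bounds that define each model.

### 5.1 Average treatment effect

**Model and HAL-MLEs:** Use the model $\mathcal M$ of Section 4, and write $g(a\mid w)=P(A=a\mid W=w)$. Let $\theta_n=(\bar Q_n,G_n)$ be the HAL-MLEs for the log-likelihood losses. Their excess risks are equivalent to squared $L^2(P_0)$-distances, so (2) holds.

**Verification of the assumptions:** Draw an independent fair coin $A'$, and set
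$$X=(A',W),\qquad S=1\{A=A'\},\qquad T=1,\qquad\gamma_\theta(a,w)=1/g(a\mid w).$$
Then (A2) holds. We have $U_\theta=U(\bar Q,\gamma_\theta)$, where
$$U(\bar Q,\gamma)=\bar Q(1,W)-\bar Q(0,W)+(2A-1)\gamma(A,W)\{Y-\bar Q(A,W)\}.$$
Condition (A1) holds, with $\sigma_0^2\ge\delta(1-\delta)$. Condition (A3) holds with
$$V_\theta f=(2A-1)f(A,W)\{Y-\bar Q(A,W)\},\qquad h_\theta(a,w)=2(2a-1)(\bar Q_0-\bar Q)(a,w).$$
Double robustness gives $R_3=P_0U(\bar Q,\gamma_0)-\psi_0=0$. The estimator (4) is $P_NU(\bar Q_n,\tilde\gamma)$.

**TMLE:** Let $\operatorname{logit}\bar Q_{n,\epsilon}=\operatorname{logit}\bar Q_n+\epsilon(2A-1)$. Let $\epsilon_n\in[-1,1]$ solve the score equation of the log-likelihood weighted by $\tilde\gamma$,
$$P_N(2A-1)\tilde\gamma(A,W)\{Y-\bar Q_{n,\epsilon}(A,W)\}=0. \tag{16}$$
Set $\epsilon_n=0$ if there is no unique solution. The TMLE is the substitution estimator
$$\psi_n^*=P_N\{\bar Q_{n,\epsilon_n}(1,W)-\bar Q_{n,\epsilon_n}(0,W)\}.$$
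Its bootstrap version repeats these steps with $P_N^\#$.

**Theorem 4.** The estimators $\psi_n$ and $\psi_n^*$ are efficient. For both, the errors in (5) and (6) are $\tilde O(n^{-1/2})$, uniformly over $\mathcal M$. The interval $I_n$ has uniform coverage error $\tilde O(n^{-2/3})$.

**Proof:** The claims for $\psi_n$ and $I_n$ follow from (2) and Theorems 1 and 2.

For $\psi_n^*$, first suppose that $d_0(\theta_n)$ is below a small constant. Then
$$P_0\{\bar Q_{n,\epsilon}(1,W)-\bar Q_{n,\epsilon}(0,W)\}=\psi_0$$
has a solution $\epsilon_0\in[-1/2,1/2]$ with $\epsilon_0^2\lesssim d_0(\theta_n)$. Otherwise put $\epsilon_0=0$. We apply Theorem 1 to $\theta_n'=(\bar Q_{n,\epsilon_0},G_n)$. This depends only on the initial sample and $P_0$, satisfies the assumptions with a larger $B$, and has $d_0(\theta_n')\lesssim d_0(\theta_n)$.

Let $b_1$ be the left side of (16) at $\epsilon_0$, with $P_0$ in place of $P_N$. Let $b_2$ be the derivative of $P_0U(\bar Q_{n,\epsilon},\tilde\gamma)$ at $\epsilon_0$. Both vanish when $\tilde\gamma$ is replaced by $\gamma_0$, and both have the form $P_0(Sh\bar f)$. The respective functions are $h=h_{\theta_n'}$ and $h=-2\bar Q_{n,\epsilon_0}(1-\bar Q_{n,\epsilon_0})$. Whenever Lemma 1(a) holds, Lemma 2(b) gives $E(b_1^2+b_2^2)=\tilde O(1/n)$.

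Fix training data in the good event of Theorem 1, with $|b_1|$ below a small constant. By Hoeffding's inequality, the following statements hold with probability $1-O(n^{-2})$.

Since $\gamma_0\ge1$ and $P_N|\bar f(A,W)|$ is small, the derivative of the left side of (16) is at most $-c$ on $[-1,1]$. Hence the root exists, and
$$|\epsilon_n-\epsilon_0|\lesssim|b_1|+\tilde O(n^{-1/2}).$$
By (16), $\psi_n^*=P_NU(\bar Q_{n,\epsilon_n},\tilde\gamma)$. The function $\epsilon\mapsto P_NU(\bar Q_{n,\epsilon},\tilde\gamma)$ has derivative $b_2+\tilde O(n^{-1/2})$ at $\epsilon_0$, and its second derivative is $\tilde O(1)$. Therefore
$$\psi_n^*-P_NU(\bar Q_{n,\epsilon_0},\tilde\gamma)=\tilde O(n^{-1}+b_1^2+b_2^2).$$
A second application of Hoeffding's inequality gives the same statements for $P_N^\#$.

Take $\Xi$ to be this bound on the stated training event, and $\Xi=\infty$ elsewhere. Then $E\min(1,\sqrt n\,\Xi)=\tilde O(n^{-1/2})$, and the extension in Theorem 1 applies. ∎

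Theorems 3 and 4 together identify $1/2$ as the optimal exponent for the coverage error of efficient one-sided limits in this model.

### 5.2 Integral of the square of the density

**Model and HAL-MLE:** Let $O$ have density $p_0$ on $[0,1]^d$, with $\|p_0\|_v^*\le C^u$ and $\operatorname{Var}p_0(O)\ge c$. For $\Psi=\int p^2$, we have $U_p=2p(O)-\int p^2$. Let $p_n$ be the HAL-MLE for the loss $-U_p$. Then $d_0(p)=\int(p-p_0)^2$, and (A1) and (2) hold.

**Verification of the assumptions:** Let $T$ be an independent fair coin and put $S=1-T$. Let $X=O$ if $T=1$, and let $X$ be an independent uniform point otherwise. Then $E(S\mid X)=1/\{1+p_0(X)\}$, and (A2) holds with $\gamma_p=p$.

Condition (A3) holds with $V_pf=f(O)-\int pf$ and $h_p=2(p_0-p)$. Again $R_3=0$, and (4) becomes
$$\psi_n=P_N\{p_n(O)+\tilde\gamma(O)\}-\int p_n\tilde\gamma.$$
Theorems 1 and 2 give the following result.

**Theorem 5.** This estimator is efficient. Uniformly over the model, the errors in (5) and (6) are $\tilde O(n^{-1/2})$, and the coverage error of $I_n$ is $\tilde O(n^{-2/3})$.

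### 5.3 Three times differentiable parameters

A cubic remainder calls for an initial estimator that is accurate in $L^3$. One exists in the same parameter space as the HAL-MLE.

**Lemma 3.** Under (A2), there is an estimator $\gamma_n\in\{\gamma_\theta:\theta\in\Theta\}$, based on the initial sample, such that $P_0|\gamma_n-\gamma_0|^3=\tilde O(1/n)$ with probability $1-O(1/n)$.

**Model and parameter:** Let $\gamma=(\gamma_1,\dots,\gamma_K)$ consist of functions of a covariate $W$. They take values in a fixed bounded rectangle and have bounded sectional variation norms. The true $k$th component solves a conditional moment equation as in (A2), with variables $(S_k,T_k)$ and $s_k(W)=E(S_k\mid W)\ge1/B$.

Suppose that $U_\gamma=U\{O,\gamma(W)\}$, and put $u(w,z)=E\{U(O,z)\mid W=w\}$. Assume that:

- $U(o,z)$ and its first three derivatives in $z$ are uniformly bounded, and $\sigma_0\ge c$;
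- $\nabla_zu\{w,\gamma_0(w)\}=0$;
- the functions $w\mapsto\partial_{z_k}u\{w,\gamma(w)\}/s_k(w)$ have uniformly bounded sectional variation norm.

For example, let $Y$ be bounded, let $F$ be smooth, and take $\Psi=E\,F\{E(Y\mid W)\}$. Then $U(O,z)=F(z)+F'(z)(Y-z)$, and the conditions hold whenever $\sigma_0\ge c$.

**Theorem 6.** With the initial estimator of Lemma 3, the conclusions of Theorem 5 hold for these parameters.

**Proof:** Draw a uniform index $k$ and append it to $W$ as a further coordinate. With $(S,T)=(S_k,T_k)$, the vector $\gamma$ becomes a single function. Conditions (A1) and (A2) hold with $d_0(\gamma)=\|\gamma-\gamma_0\|^2$. Condition (A3) holds with
$$V_\gamma f=\frac12\sum_k\partial_{z_k}U\{O,\gamma(W)\}f(W,k),\qquad h_\gamma(w,k)=\frac{K\,\partial_{z_k}u\{w,\gamma(w)\}}{2s_k(w)}.$$
Since the gradient of $u$ vanishes at $\gamma_0$, the trapezoid rule gives
$$u(w,\gamma_0)-u(w,\gamma)=\tfrac12\nabla_zu(w,\gamma)^\top(\gamma_0-\gamma)+O(|\gamma-\gamma_0|^3).$$
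Thus $|R_3(\gamma)|\lesssim P_0|\gamma-\gamma_0|^3$. By Lemma 3, $R_3(\gamma_n)=\tilde O(1/n)$ with probability $1-O(1/n)$. Hölder's inequality gives $\delta_n=\tilde O(n^{-2/3})$. Now apply Theorems 1 and 2. ∎

## 6 Discussion

For the parameters considered here, bounded sectional variation supports efficient confidence limits with essentially the one-sided accuracy of a parametric Wald limit. The gain comes from the targeting pass, and the proof of (6) applies equally to Wald limits based on (4). We make no claim that the original HAL-TMLE, refitted on each bootstrap sample, attains these rates.

Our estimator approaches the efficiency bound only logarithmically. Some such price is unavoidable. By (14), a limit with coverage error $\tilde O(n^{-1/2})$ must disagree with the ideal efficient limit with probability at least a negative power of $\log n$.

The powers of the logarithm grow with the dimension, and we have not optimized them. We do not know whether the two-sided exponent $2/3$ is optimal. The estimator in Lemma 3 requires a search over large nets and is not computationally practical. It is not needed for the first two examples.

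## References

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS* 26.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. T. and Low, M. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.

Cai, W. and van der Laan, M. (2020). Nonparametric bootstrap inference for the targeted highly adaptive LASSO estimator. *Int. J. Biostat.* 16.

Chernozhukov, V., Newey, W. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* 110.

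Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.

Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*

McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

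Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nishiyama, Y. and Robinson, P. (2005). The bootstrap and the Edgeworth correction for semiparametric averaged derivatives. *Econometrica* 73.

Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robinson, P. (1995). The normal approximation for semiparametric averaged derivatives. *Econometrica* 63.

Tang, Z. and Westling, T. (2024). Consistency of the bootstrap for asymptotically linear estimators based on machine learning. arXiv:2404.03064.

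van der Laan, M. (2017). Finite sample inference for targeted learning. arXiv preprint.

van der Laan, M., Wang, Z. and van der Laan, L. (2021). Higher order targeted maximum likelihood estimation. arXiv preprint.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

# Appendix

## A Sectional variation and the proof of Lemma 1

A product of upper orthant indicators is again such an indicator, so $\|fg\|_v^*\le\|f\|_v^*\|g\|_v^*$.

If $F$ and its first $d$ derivatives are bounded, then $\|F\circ f\|_v^*\le C_F(1+\|f\|_v^*)^d$. To see this, first let $f$ be smooth. For a set $s$ of coordinates, $|\partial_sf(x)|$ is bounded by a function of $x_s$ with integral at most $\|f\|_v^*$. Each term in the chain rule for a mixed derivative of $F\circ f$ is a bounded factor times a product of such derivatives over disjoint sets of coordinates. Integration gives the bound. The general case follows by mollifying from the right, since the norm is lower semicontinuous under pointwise convergence.

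**Part (a):** The indicators $1\{u\le x\}$ and $1\{\pi(u)\le\pi(x)\}$ differ only if $x_j<u_j$ and $\pi_j(x)=\pi_j(u)$ for some $j$. For fixed $u$ and $j$, these values of $x_j$ form an interval containing none of $X_{1j},\dots,X_{mj}$.

By the quantile transformation, the probability of any such interval is at most the largest spacing of $m$ uniform variables. That spacing exceeds $t$ with probability at most $(m+1)(1-t)^m$. Take $t=4\log n/m$ and integrate with respect to $|\nu|$. The other two assertions follow from the same comparison of indicators.

**Part (b):** Every upper or lower orthant of the grid is a disjoint union of at most $L^d$ dyadic boxes. Hence $1\{\pi(u)\le\pi(x)\}=z_u^\top\phi(x)$ with $|z_u|\le L^d$. Integrate with respect to $\nu$.

**Part (c):** By scaling, take $B=1$. We use the following theorem of Beck and Fiala (1981). If each of finitely many real numbers enters at most $k$ of a family of sums, the numbers can be rounded up or down to integers so that every sum changes by at most $k$.

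Transport $\nu$ to the grid by $\pi$. Apply the theorem separately to its positive and negative parts, in units of $t/(2L^{2d})$, with the sums taken over dyadic boxes. For each part, the mass of a box changes by at most $L^d$ units, and the mass of a lower orthant by at most $L^{2d}$ units. So $f^\circ$ changes by at most $t$.

Each rounded part has at most $3L^{2d}/t$ units, placed on at most $2^{Ld}$ sites. The logarithm of the number of possibilities is therefore $O(L^{2d+1}/t)$. ∎

## B Analysis of the targeting pass: proof of Lemma 2

Put $\xi=T-S\gamma_0(X)$. There are constants $c,C_0$ such that
$$E\{\exp(a\xi-C_0a^2S)\mid X\}\le1\qquad\text{for }|a|\le c. \tag{17}$$
This follows from $e^x\le1+x+x^2$ for $|x|\le1$, because $\xi$ is bounded, $E(\xi\mid X)=0$ and $E(S\mid X)\ge1/B$.

Write $f_t=\gamma^{(t)}-\gamma_0$ and $\phi_t=\phi(X_t)$.

**Part (a):** By Lemma 1, $f_1=e_1^\top\phi+r$, where $|e_1|\lesssim L^d$, $|r|\lesssim1$ and $P_0r^2\lesssim\log n/m$. By (3), $f_t=(e_t'+e_t'')^\top\phi+r$. Here $\Pi_t=I-\eta S_t\phi_t\phi_t^\top$ and
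$$e_1'=e_1,\qquad e_{t+1}'=\Pi_te_t'-\eta S_tr(X_t)\phi_t,$$
$$e_1''=0,\qquad e_{t+1}''=\Pi_te_t''+\eta\xi_t\phi_t.$$

Since $\eta S_t\le1$, expanding the square gives
$$|e_{t+1}'|^2\le|e_t'|^2+\eta S_t\{r(X_t)^2-(\phi_t^\top e_t')^2\}. \tag{18}$$
By Bernstein's inequality, $\sum_tr(X_t)^2\lesssim\log n$ with probability $1-O(n^{-5})$. On that event, $\max_t|e_t'|\lesssim L^d$. Summing (18) and taking expectations also gives
$$E\,\frac1m\sum_t\|\phi^\top e_t'\|^2=\tilde O(1/n).$$
By Markov's inequality, this average is at most $1/\log n$ with probability $1-\tilde O(1/n)$.

To bound $e_{t+1}''$, fix a unit vector $u$. For $i\le t$, put $u_i=\Pi_{i+1}\cdots\Pi_tu$ and $a_i=\phi_i^\top u_i$. Then
$$u^\top e_{t+1}''=\eta\sum_{i\le t}\xi_ia_i,\qquad|a_i|\le1,\qquad\eta\sum_{i\le t}S_ia_i^2\le1.$$
The last bound follows from $|u_{i-1}|^2\le|u_i|^2-\eta S_ia_i^2$.

Each $a_i$ depends only on $X_i$ and later observations. Apply (17) with $a=\pm\sqrt{\eta\log n}\,a_i$, integrating out observations $1,\dots,t$ in that order. For any fixed $k$, Markov's inequality then gives $|u^\top e_{t+1}''|\le(C_0+k)\sqrt{\eta\log n}$ with probability at least $1-2n^{-k}$.

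A union bound over $t$ and the at most $(2m+1)^d$ values of $\phi$ yields
$$\max_t\|\phi^\top e_t''\|_\infty\lesssim(\log n)^{-1/2}$$
with probability $1-O(n^{-5})$. Together with Jensen's inequality, these bounds prove (a).

The recursions also give the deterministic bound $\|f_t\|_\infty\lesssim n$. Hence $\Lambda_t=1+\max_{i\le t}\|f_i\|_\infty$ satisfies
$$E\Lambda_m^4=\tilde O(1). \tag{19}$$

**Part (b):** For the rest of this proof, give functions of $X$ the inner product $\langle f,g\rangle=P_0(Sfg)$ and the associated norm. This norm is equivalent to the $L^2(P_0)$-norm. Define
$$\mathsf Fz=z^\top\phi,\qquad\mathsf K=\mathsf F\mathsf F^*,\qquad\Gamma=I-\eta\mathsf K.$$
Then $0\preceq\mathsf K\preceq I$. Let $E_t$ denote expectation given the first $t$ targeting observations. The recursion (3) reads
$$f_{t+1}=\Gamma f_t+\eta\mathsf Fz_t,\qquad z_t=\{\xi_t-S_tf_t(X_t)\}\phi_t+\mathsf F^*f_t,\qquad E_{t-1}z_t=0.$$
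If $g$ depends only on the first $t-1$ observations, then $\langle g,\mathsf Fz_t\rangle$ is the conditionally centered version of $\{\xi_t-S_tf_t(X_t)\}(\mathsf Kg)(X_t)$. Therefore
$$E_{t-1}\langle g,\mathsf Fz_t\rangle^2\lesssim\Lambda_t^2\|\mathsf Kg\|^2. \tag{20}$$

Put $\mathsf A_j=\sum_{i=0}^{j-1}\Gamma^i$. Then $0\preceq\mathsf A_j\preceq jI$ and $0\preceq\eta\mathsf K\mathsf A_j=I-\Gamma^j\preceq I$. Solving the recursion gives
$$m\bar f=\mathsf A_mf_1+\eta\sum_{t<m}\mathsf A_{m-t}\mathsf Fz_t. \tag{21}$$
By Lemma 1, $h^\circ=\mathsf Fz$ with $|z|\lesssim L^d$. Since $\|\mathsf F^*\mathsf A_m\mathsf F\|=\|\mathsf K\mathsf A_m\|\le1/\eta$,
$$\langle h,\mathsf A_mh\rangle\le2|z|^2/\eta+2m\|h-h^\circ\|^2=\tilde O(1).$$
The same bound holds for $f_1$. The Cauchy–Schwarz inequality for the form defined by $\mathsf A_m$ now gives
$$E\langle h,\bar f\rangle=m^{-1}\langle h,\mathsf A_mf_1\rangle=\tilde O(1/n).$$
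By (19)–(21) and the orthogonality of martingale differences,
$$\operatorname{Var}\langle h,\bar f\rangle\lesssim m^{-2}\sum_{t<m}E\Lambda_t^2\,\|\eta\mathsf K\mathsf A_{m-t}h\|^2=\tilde O(\|h\|^2/n).$$

**Part (c):** Let $\mathcal Q$ be the class of statistics
$$q(f_1,\dots,f_m)=\sum_{i,j}\langle f_i,\mathsf M_{ij}f_j\rangle+\sum_i\langle l_i,f_i\rangle,$$
with nonrandom coefficients satisfying $\mathsf M_{ij}=\mathsf M_{ji}^*$, $\sum_j\|\mathsf M_{ij}\|\le1/m$ and $\|l_i\|\le1/m$. Let $v$ be the supremum of their standard deviations. It is finite, because $\|f_t\|_\infty\lesssim n$.

By (A1) and (A3), $\tilde\sigma^2$ is a quadratic function of $\bar f$ with bounded coefficients. It is therefore a constant plus $Cq$ for some $q\in\mathcal Q$. So it suffices to prove $v=\tilde O(n^{-1/2})$.

Fix $q\in\mathcal Q$ and put $f_i^t=E_tf_i$. Then $f_i^t-f_i^{t-1}=\eta\Gamma^{i-t-1}\mathsf Fz_t$ for $i>t$, and the difference is zero otherwise. Telescoping in $t$ gives
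$$q(f)-q(f^0)=\sum_t\Big\langle\eta\sum_{i>t}\Gamma^{i-t-1}g_{it},\ \mathsf Fz_t\Big\rangle+\sum_tz_t^\top\mathsf N_tz_t, \tag{22}$$
where
$$g_{it}=l_i+2\sum_j\mathsf M_{ij}f_j^{t-1},\qquad\mathsf N_t=\eta^2\sum_{i,j>t}\mathsf F^*\Gamma^{i-t-1}\mathsf M_{ij}\Gamma^{j-t-1}\mathsf F.$$

Each $f_j^{t-1}$ equals $f_j$ if $j\le t$, and $\Gamma^{j-t}f_t$ otherwise. Thus $\|g_{it}\|\lesssim\Lambda_t/m$. Also,
$$\|\eta\mathsf K\Gamma^j\|\le\sup_{0\le x\le1}x(1-x)^j\le1/(j+1).$$
By (20), the first sum in (22) is a martingale whose increments have conditional variance at most $C\Lambda_t^4\log^2m/m^2$. By (19), its standard deviation is $\tilde O(n^{-1/2})$.

The matrices $\mathsf N_t$ are symmetric and nonrandom. The bound on $\sum_j\|\mathsf M_{ij}\|$ gives
$$|z^\top\mathsf N_tz|\le\frac{\eta^2}m\sum_{j\ge0}\|\Gamma^j\mathsf Fz\|^2\le\frac\eta m|z|^2,$$
because $\sum_{j\ge0}x(1-x)^{2j}\le1$ on $[0,1]$. Since $|z_t|\lesssim\Lambda_t$, the second sum in (22) differs from the sum of its conditional means by a martingale with standard deviation $\tilde O(n^{-1/2})$.

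Those conditional means are
$$E_{t-1}z_t^\top\mathsf N_tz_t=P_0\{(\xi-Sf_t)^2\phi^\top\mathsf N_t\phi\}-(\mathsf F^*f_t)^\top\mathsf N_t\mathsf F^*f_t.$$
Each is a constant plus a linear and a quadratic form in $f_t$, with nonrandom coefficients of norm at most $C\eta/m$. Their sum is therefore a constant plus $C\eta q'$, for some $q'\in\mathcal Q$. We conclude that
$$v\le\tilde O(n^{-1/2})+C\eta v.$$
Since $C\eta\le1/2$ for large $n$, this proves (c). ∎

## C An initial estimator accurate in $L^3$: proof of Lemma 3

Condition on a grid satisfying Lemma 1(a). Let $P_m$ be the empirical measure of the other $m$ initial observations.

For each dyadic $t\in[1/m,1]$, take the net of Lemma 1(c). Assign to every candidate $\gamma$ a net point $\gamma_{[t]}$ within distance $t$ of $\gamma^\circ$. Let $\mathcal C_t$ consist of the sets $\{f-f'>5t\}$, with $f,f'$ in the net, so that $|\mathcal C_t|\le e^{2H/t}$. Define $\gamma_n$ as a minimizer of
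$$\Delta(\gamma)=\max_t\max_{E\in\mathcal C_t}t^2\big\{|P_m(T-S\gamma_{[t]})1_E|-2t\,P_mS1_E\big\}.$$
This criterion takes finitely many values, so a minimizer exists.

Apply (17) with $a=\pm ct1_E$, and Bernstein's inequality. A union bound shows that, with probability $1-O(1/n)$, the following hold for all $t$ and $E\in\mathcal C_t$:
$$|P_m\xi1_E|\le t\,P_mS1_E+\frac{CH}{mt^2},\qquad P_0S1_E\le2P_mS1_E+\frac{CH}{mt},\qquad P_m|\gamma_0-\gamma_0^\circ|\le\frac{CH}m.$$
The first and third bounds give $\Delta(\gamma_0)\le CH/m$. Hence also $\Delta(\gamma_n)\le CH/m$.

Take $E=\{\gamma_{n,[t]}-\gamma_{0,[t]}>5t\}$. The two bounds on the criterion imply
$$5t\,P_mS1_E\le P_mS(\gamma_{n,[t]}-\gamma_{0,[t]})1_E\le4t\,P_mS1_E+\frac{CH}{mt^2}.$$
Thus $P_mS1_E\lesssim H/(mt^3)$. The second bound above and $E(S\mid X)\ge1/B$ then give $P_0(E)\lesssim H/(mt^3)$. Interchanging $\gamma_n$ and $\gamma_0$, we obtain
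$$P_0(|\gamma_n^\circ-\gamma_0^\circ|>7t)\lesssim\frac H{mt^3}.$$
The functions are uniformly bounded, so summing over dyadic $t$ gives $P_0|\gamma_n^\circ-\gamma_0^\circ|^3\lesssim H\log m/m$. By Lemma 1(a), the same order of bound holds for $P_0|\gamma_n-\gamma_0|^3$. ∎
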